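\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\rsf}{\mathsf{r}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Rrow}{\Rsf^\star_{\rm row}}
\newcommand{\Rlin}{\Rsf^\star_{\rm lin}}
\newcommand{\RGV}{\Rsf^{\rm (GV)}}
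\newcommand{\RYMA}{\Rsf^{\rm (YMA)}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\allowdisplaybreaks

\begin{document}

\title{Hotplug Coded Caching: How Much Can\\ Nonlinear Row-Wise Placements Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hotplug coded caching, a server with $N$ files serves the $A$ users, out of $K$ users with caches of size $M$, that turn out to be active. Tuninetti recently showed that offline users cost nothing under row-wise placement (RWP), even with a nonlinear cache function, and left the optimal RWP tradeoff open. We show that the value of nonlinear caches depends on the ratio $N/A$:
(i) For $2\leq N\leq A$, no RWP scheme, linear or not, improves on the load of the scheme of G\'omez-Vilardeb\'o (GV) by more than $2N/(25A)$ files, and GV is exactly RWP optimal for $N/2\leq AM\leq N$. The previous converse left a gap of order $N^2/A$.
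(ii) For $N=\lceil\nu A\rceil$, with $\nu>1$ fixed and $A$ large, a nonlinear RWP scheme has load at most $A(1-(\gamma-\epsilon)M)$, where $\gamma=\nu-\sqrt{\nu^2-1}$, for all $M$ below a very small threshold that depends on $\nu$ and $\epsilon$ but not on $A$. By a known converse, no placement attains a larger $\gamma$. At such memory sizes the scheme beats every linear RWP by a number of files that grows linearly in $A$; for $\nu\geq3/2$, this extends to every fixed $M\in(0,\nu)$.
Both results apply to the Reed--Solomon embedded hotplug schemes, for every $K\geq A$.
\end{abstract}

\section{Introduction}
In the shared-link model of Maddah-Ali and Niesen~\cite{MAN}, the caches of the users allow one transmission to serve several demands. The best worst-case load under uncoded placement is known~\cite{WTP,YMA}. It is attained by the scheme of Yu \emph{et al.}~\cite{YMA} (referred to as YMA), which is within a factor of about two of the unrestricted optimum~\cite{YMA2}. For small caches, the linear coded placements of Chen \emph{et al.}~\cite{CFL} and of G\'omez-Vilardeb\'o (GV)~\cite{GV} do better when there are few files. Much less is known about nonlinear placements.

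The \emph{hotplug} model of Ma and Tuninetti~\cite{MT} has $\Nsf$ files and $\Ksf$ users with caches of size $\Msf$, of which only $\Asf$, not known at placement time, make a demand. Tuninetti~\cite{Tun} identified a class of classical schemes that can be used in this model with no loss: those with \emph{row-wise placement} (RWP), where every file has $\Asf$ rows and each cache is an arbitrary function of one row of the library. Further embeddings appear in~\cite{TunRM}. For $\Nsf\leq\Asf$, the converse in~\cite{Tun} shows that GV is RWP optimal for $\Asf\Msf\leq\Nsf/(\Nsf-1)$ and at $\Asf\Msf=\Nsf$, and a computer-found inequality settles the case $\Nsf=\Asf=3$. In between, the bounds of~\cite{Tun} differ by an amount of order $\Nsf^2/\Asf$, and the RWP tradeoff was left open. Since the embedding of~\cite{Tun} accepts nonlinear cache functions, it is natural to ask how much they can gain.

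Our tools come from two other areas. For exact-repair regenerating codes in which all surviving nodes help, the layered codes of~\cite{layered} were shown to be optimal among linear codes in~\cite{PK,EMT,Duursma}. Tian~\cite{Tian26} recently removed the linearity assumption by repeatedly sampling conditional copies of the node contents, in the spirit of~\cite{ZY}; our converse adapts this technique. Our scheme uses the sphere argument of Behrend~\cite{Behrend} and of Ruzsa and Szemer\'edi~\cite{RS}, in the form that Gowers and Janzer~\cite{GJ} gave it for cliques. Ruzsa--Szemer\'edi graphs were previously used to reduce the subpacketization of uncoded placement~\cite{STD} and to study the entropy region~\cite{RSent}.

\subsection{Main Contributions}
\emph{(1) Converse for $\Nsf\leq\Asf$.} We derive a family of lower bounds that hold for every RWP scheme (Theorem~\ref{thm:converse}). One of them meets GV on the upper half of the RWP memory range, $\Nsf/2\leq\Asf\Msf\leq\Nsf$; for $\Nsf=\Asf=3$ it is the computer-found inequality of~\cite{Tun}. The others confine the RWP optimal load to within $2\Nsf/(25\Asf)\leq0.08$ files of GV at every memory size (Corollary~\ref{cor:gap}). We do not close this residual gap.

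\emph{(2) Nonlinear RWP for $\Nsf>\Asf$.} We give an RWP scheme in which a user caches no symbols of its row, but only the \emph{positions} at which Reed--Solomon codewords occur in it. For large $\Asf$ and a fixed ratio $\Nsf/\Asf>1$, its gain approaches the converse of~\cite{YMA2}, which holds for every placement, on a small memory interval that does not shrink with $\Asf$ (Theorem~\ref{thm:scheme}).

\emph{(3) Linear versus nonlinear RWP.} GV is linear, so by (1) nonlinear cache functions save at most $0.08$ files when $\Nsf\leq\Asf$. In the regime of (2) they save a constant, though very small, fraction of the load, hence an unbounded number of files. It also follows that, for any fixed ratio $\Nsf/\Asf>1$ and any fixed $0<\Msf<\Nsf/\Asf$, uncoded placement is not asymptotically optimal (Corollary~\ref{cor:nonlinear}).

\subsection{Notation}
We follow~\cite{Tun}: system parameters are in sans-serif, sets are calligraphic, and matrices are bold. We write $[a:b]:=\{a,\ldots,b\}$, $[b]:=[1:b]$, $Y_{>j}:=(Y_l:l>j)$ and $W_{<j,j}:=(W_{l,j}:l<j)$, and similarly for other index ranges. Logarithms without a subscript are in base two.

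\section{Problem Setting}
\label{sec:model}
In an $(\Asf,\Ksf,\Nsf)$ hotplug model, the files $F_1,\ldots,F_\Nsf$ are independent and uniform on $\FF_\qsf^\Bsf$, and entropies are measured in files. The cache $Z_k$ of user $k\in[\Ksf]$ is a function of the files, with $H(Z_k)\leq\Msf$. For every set of $\Asf$ active users and all demands $d_k\in[\Nsf]$, the server sends a function $X$ of the files, with $H(X)\leq\Rsf$, such that $F_{d_k}$ is a function of $(X,Z_k)$ for every active $k$. The infimum of $\Rsf$ over all $\qsf$, $\Bsf$ and schemes is $\Rsf^\star_{(\Asf,\Ksf,\Nsf)}(\Msf)$. The classical model is the case $\Ksf=\Asf$. Let $\rsf:=\min(\Asf,\Nsf)$.

\paragraph*{Row-wise placement} In the classical model, split every file into equal rows, $F_f=(F_{f,1},\ldots,F_{f,\Asf})$. A placement is an RWP if
\begin{align}
Z_k=\phi(F_{1,k},\ldots,F_{\Nsf,k}),\quad k\in[\Asf],
\label{eq:rwp}
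\end{align}
for some function $\phi$; letting $\phi$ depend on $k$ brings no gain~\cite[Lemma~1]{Tun}. For $\Asf\Msf\leq\Nsf$, the optimal RWP load is denoted by $\Rrow(\Msf)$.

\paragraph*{Linear RWP} If $\phi$ must be $\FF_\qsf$-linear, the optimal load is $\Rlin(\Msf)\geq\Rrow(\Msf)$. In both cases, delivery and decoding are unrestricted.

\section{Known Results}
\label{sec:prior}

\subsection{Reed--Solomon embedding~\cite{Tun}}
By~\cite[Theorem~2]{Tun}, every RWP scheme yields a hotplug scheme with the same memory and load. Thus, for every $\Ksf\geq\Asf$,
\begin{align}
\Rsf^\star_{(\Asf,\Asf,\Nsf)}(\Msf)\leq\Rsf^\star_{(\Asf,\Ksf,\Nsf)}(\Msf)\leq\Rrow(\Msf).
\label{eq:sandwich}
\end{align}
The best load of the hotplug schemes obtained in this way is exactly $\Rrow(\Msf)$~\cite[Corollary~5]{Tun}.

\subsection{GV scheme~\cite{GV} and RWP converse~\cite{Tun} for $\Nsf\leq\Asf$}
Let $\Gamma_\rsf$ be the piecewise linear function on $[0,\rsf]$ whose corner points are $(0,0)$ and $\big(\frac\rsf g,\frac{\rsf(\rsf+1)}{g+1}\big)$, $g\in[\rsf]$. These points lie on a concave curve, so that
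\begin{align}
\Gamma_\rsf(m)\leq\frac{\rsf(\rsf+1)m}{\rsf+m}.
\label{eq:curve}
\end{align}
For $\Nsf\leq\Asf$, GV is a linear RWP scheme with load
\begin{align}
\RGV(\Msf)=\Nsf-\tfrac1\Asf\Gamma_\Nsf(\Asf\Msf),
\label{eq:GV}
\end{align}
while~\cite[Corollary~3]{Tun} states that
\begin{align}
\Rrow(\Msf)\geq\Nsf-\frac1\Asf\sum_{j\in[\Nsf]}\min(\Asf\Msf,j).
\label{eq:old}
\end{align}
The two agree for $\Asf\Msf\leq\Nsf/(\Nsf-1)$. At $\Asf\Msf=2\Nsf/3$ and for large $\Nsf$, they differ by about $\Nsf^2/(18\Asf)$.

\subsection{YMA scheme~\cite{YMA} and converse~\cite{YMA2} for $\Nsf>\Asf$}
For $\Asf\Msf\leq\Nsf$, the optimal classical load under uncoded placement is attained by an RWP and equals
\begin{align}
\RYMA(\Msf)=\Asf-\frac{\Asf(\Asf+1)}{2\Nsf}\Msf.
\label{eq:YMA}
\end{align}
For every placement,~\cite[Theorem~2]{YMA2} with $s=\Asf$ and $\alpha=1$ implies
\begin{align}
\Rsf^\star_{(\Asf,\Asf,\Nsf)}(\Msf)\geq\Asf-\Msf\max_{0\leq j<\Asf}\frac{\Asf(\Asf+1)-j(j+1)}{2(\Nsf-j)}.
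\label{eq:YMAconv}
\end{align}
The two agree if $\Nsf\geq\Asf(\Asf+1)/2$.

\section{Main Results}
\label{sec:main}
This section gives the statements and the main ideas. Complete proofs are in the Appendix.

\subsection{Converse for RWP with $\Nsf\leq\Asf$}
\begin{thm}[RWP converse]
\label{thm:converse}
For $2\leq\Nsf\leq\Asf$, $\Asf\Msf\leq\Nsf$ and every integer $g\geq1$,
\begin{align}
\Rrow(\Msf)\geq\Nsf-\frac{\big(\binom g2\Nsf+1\big)\Asf\Msf+\binom\Nsf2+(g-1)\Nsf}{\Asf\binom{g+1}2}.
\label{eq:converse}
\end{align}
\end{thm}
{\it Proof Sketch:}
Let user $l$ request file $l$, $l\in[\Nsf]$, and condition on the transmission. Then $F_{l,j}$ is a function of $Z_l$, and $Z_j$ is a function of $F_{1,j},\ldots,F_{\Nsf,j}$. The caches thus behave like the nodes of an exact-repair code with helper messages $F_{l,j}$, except that each node also receives the message $F_{j,j}$ from itself. The entropy of this code is what the scheme saves over sending the library. We bound it by $g$ rounds of the argument of~\cite{Tian26}. In the first round, the self-messages cost only one cache in total, because all users apply the same function $\phi$.
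\hfill$\square$

\begin{cor}[Exact and approximate optimality of GV]
\label{cor:gap}
For $2\leq\Nsf\leq\Asf$ we have:
\\
(C\ref{cor:gap}.I) If $\Nsf/2\leq\Asf\Msf\leq\Nsf$, then
\begin{align}
\Rrow(\Msf)=\RGV(\Msf)=\Nsf-\frac{\Nsf(\Nsf+1)}{6\Asf}-\frac{\Nsf+1}{3}\Msf.
\end{align}
(C\ref{cor:gap}.II) For every $\Asf\Msf\leq\Nsf$,
\begin{align}
0\leq\RGV(\Msf)-\Rrow(\Msf)\leq\min\Big(\Msf,\frac{2\Nsf}{25\Asf}\Big).
\end{align}
The same holds for the best Reed--Solomon embedded RWP scheme in the hotplug model, for every $\Ksf\geq\Asf$.
\end{cor}

\begin{rem}
The corner points of $\Gamma_\Nsf$ other than the origin are the (storage, file size) pairs of the layered codes~\cite{layered} on $\Nsf+1$ nodes with unit helper messages. Likewise, with $S=9-3\Rsf$ and $m=3\Msf$, the inequality $3\Rsf+4\Msf\geq7$ of~\cite[Theorem~4]{Tun} reads $3S\leq4m+6$, which is Tian's bound for $(4,3,3)$ exact-repair codes~\cite{Tian433}.
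\end{rem}

\subsection{Nonlinear RWP for $\Nsf>\Asf$}
\begin{thm}[Optimal small-memory gain in large systems]
\label{thm:scheme}
Fix $\nu>1$ and $\epsilon>0$, and let $\gamma:=\nu-\sqrt{\nu^2-1}$. There exist $\Msf_0\in(0,1)$ and $\Asf_0$, which depend only on $\nu$ and $\epsilon$, such that for all $\Ksf\geq\Asf\geq\Asf_0$, $\Nsf=\lceil\nu\Asf\rceil$ and $\Msf\in[0,\Msf_0]$,
\begin{align}
\Asf\big(1-(\gamma+\epsilon)\Msf\big)
&\leq\Rsf^\star_{(\Asf,\Ksf,\Nsf)}(\Msf)\nonumber\\
&\leq\Rrow(\Msf)\leq\Asf\big(1-(\gamma-\epsilon)\Msf\big).
\label{eq:scheme}
\end{align}
\end{thm}
{\it Proof Sketch:}
The first two inequalities follow from~\eqref{eq:sandwich} and~\eqref{eq:YMAconv}. For the third, fix an $[n,s]$ Reed--Solomon code. For every set of $n$ files, a user aligns $n$ long pieces of its row, one from each file, and caches the first position at which they form a codeword. This takes $n-s$ symbols. The server describes a group of pieces of $h$ demanded files only up to a hidden tuple $(u_1,\ldots,u_h)$, in such a way that the pieces of file $j$ depend on $u_j$ alone. The description attaches a label to every position, and the label at the position cached by a user who wants file $j$ is $u_j$. The hidden tuples are cliques in a Ruzsa--Szemer\'edi type graph, and there are enough of them to save almost $\binom h2-\binom{s+1}2$ symbols per group. Averaging over the groups, with $s\approx\gamma n/\nu$, gives~\eqref{eq:scheme}.
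\hfill$\square$

\begin{rem}
Describing a sample by the index of the first suitable entry of a long random list is a familiar device in channel simulation; see, e.g.,~\cite{LEG}. Here the list is the library itself. The pieces must be extremely long, so the resulting $\Msf_0$ is far too small to be of practical use. The point of Theorem~\ref{thm:scheme} is that $\Msf_0$ does not depend on $\Asf$ or $\Ksf$.
\end{rem}

\subsection{Linear versus nonlinear RWP}
The argument behind Theorem~\ref{thm:converse} also gives the benchmark that we need for $\Nsf>\Asf$.

\begin{lem}[Linear RWP]
\label{lem:linear}
Let $\Asf\geq2$, $\nu>1$, $\Nsf\geq\nu\Asf$ and $\Asf\Msf\leq\Nsf$. Let $\lambda:=1/(\nu+2\sqrt{\nu-1})$ if $\nu\leq2$, and $\lambda:=1/(2\nu)$ otherwise. Then
\begin{align}
\Rlin(\Msf)\geq\Asf-\big((\Asf+1)\lambda+1\big)\Msf.
\label{eq:linear}
\end{align}
If $\Nsf\geq3\Asf/2$, then $\Rlin(\Msf)=\RYMA(\Msf)$.
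\end{lem}

\begin{cor}[Unbounded gain of nonlinear caches]
\label{cor:nonlinear}
Fix $\nu>1$ and $\Msf\in(0,\nu)$, and let $\Nsf=\lceil\nu\Asf\rceil$. There exists $c=c(\nu,\Msf)>0$ such that, for all large $\Asf$:
\\
(C\ref{cor:nonlinear}.I) $\Rrow(\Msf)\leq\RYMA(\Msf)-c\Asf$;
\\
(C\ref{cor:nonlinear}.II) $\Rrow(\Msf)\leq\Rlin(\Msf)-c\Asf$, provided that $\nu\geq3/2$ or that $\Msf$ is below a positive threshold that depends only on $\nu$.
\end{cor}

By~\eqref{eq:sandwich}, the loads in Corollary~\ref{cor:nonlinear} are achievable with any number of offline users. In particular, the bounded gap between linear and nonlinear RWP implied by (C\ref{cor:gap}.II) does not extend to any fixed ratio $\Nsf/\Asf>1$.

\section{Examples}
\label{sec:examples}

\paragraph{Case $\Nsf=\Asf=4$}
The GV corner points are $(0,4)$, $(\frac14,3)$, $(\frac13,\frac{11}4)$, $(\frac12,\frac73)$ and $(1,\frac32)$. Theorem~\ref{thm:converse} with $g=2$ and $g=3$ gives $10\Msf+6\Rsf\geq19$ and $26\Msf+12\Rsf\geq41$. Together with~\eqref{eq:old}, this shows that GV is RWP optimal on $[0,\frac13]\cup[\frac12,1]$, which contains all its corner points. On $(\frac13,\frac12)$ the largest remaining gap is $\frac1{30}$, at $\Msf=\frac25$.

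\paragraph{Case $\Nsf=\Asf=100$}
At $\Msf=0.67$, the bounds~\eqref{eq:GV} and~\eqref{eq:old} place $\Rrow$ between $55.11$ and $60.61$. By (C\ref{cor:gap}.I), it equals $60.61$.

\paragraph{Case $\Nsf=2\Asf$ with $\Asf$ large}
Consider the normalized gain $(\Asf-\Rsf)/(\Asf\Msf)$ as $\Asf\to\infty$. It is $\frac14$ for YMA, and no linear RWP does better. In the scheme of Theorem~\ref{thm:scheme} with $n=8$ and $s=1$, a user caches the first position at which pieces of eight files agree; by~\eqref{eq:limit} below, this already approaches $\frac{16}{63}>\frac14$. Larger $n$ and $s$ approach the optimal value $2-\sqrt3\approx0.268$.

\section{Conclusions}
\label{sec:conclusion}
With at most as many files as active users, RWP leaves almost no room for improving on GV: there is none for $\Asf\Msf\geq\Nsf/2$, and at most $2\Nsf/(25\Asf)$ files elsewhere. With proportionally more files than active users, nonlinear RWP saves a number of files linear in $\Asf$ over linear RWP at small memory, and its gain there approaches the converse for unrestricted placement, for every $\Ksf$. We leave open whether GV is exactly RWP optimal for $\Nsf/(\Nsf-1)<\Asf\Msf<\Nsf/2$, and whether the constant in Corollary~\ref{cor:nonlinear} can be made appreciable. Our results do not decide whether the unrestricted hotplug tradeoff depends on $\Ksf$.

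\appendices
\section{Proofs}
\label{sec:proofs}

\subsection{An inequality for square arrays}

\begin{lem}
\label{lem:array}
Let $W=(W_{l,j}:l,j\in[\rsf])$ be independent finite random variables of entropy $\delta$ each, where the law of $W_{l,j}$ does not depend on $j$. Let $Y_j=\phi(W_{1,j},\ldots,W_{\rsf,j})$ with $H(Y_j)\leq m$. Let $X$ be a finite random variable such that every $W_{l,j}$ is a function of $(X,Y_l)$. Then $S:=H(W|X)$ satisfies $S\leq\rsf m$ and, for every integer $g\geq1$,
\begin{align}
\tbinom{g+1}2S\leq\Big(\tbinom g2\rsf+1\Big)m+\Big(\tbinom\rsf2+(g-1)\rsf\Big)\delta.
\label{eq:array}
\end{align}
\end{lem}
\begin{proof}
Write $H_X$ and $I_X$ for quantities conditioned on $X$, and let $Y:=(Y_1,\ldots,Y_\rsf)$. Given $X$, each of $W$ and $Y$ determines the other, so $S=H_X(Y)\leq\rsf m$.

\emph{Copies.} Let $Q^0$ be constant. For $t\geq1$, define $Q^t=(Q^t_1,\ldots,Q^t_\rsf)$ by drawing $Q^t_j$ from the conditional law of $(Y_{>j},Q^{t-1})$ given $(X,Y_j)$, with fresh independent randomness for each $j$. Then $(X,Y_j,Q^t_j)$ has the same law as $(X,Y_j,(Y_{>j},Q^{t-1}))$. Since $W_{l,j}$ is a function of $(X,Y_l)$, for $t\geq1$ we have
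\begin{align*}
a^t_j&:=H_X(Y_j|Q^t_j)=H_X(Y_j|Y_{>j},Q^{t-1}),\\
b^t_{l,j}&:=H_X(W_{l,j}|Q^t_l)=H_X(W_{l,j}|Y_{>l},Q^{t-1}).
\end{align*}
By the chain rule, $S_t:=\sum_ja^t_j=H_X(Y|Q^{t-1})$, and $S_1=S$.

\emph{Lower bound on $\sum_tS_t$.} Given $X$, the $Q^t_j$ are the outputs of independent channels with inputs $Y_j$. Hence
\begin{align*}
S-S_{t+1}=I_X(Y;Q^t)\leq\sum_jI_X(Y_j;Q^t_j)\leq\rsf m-S_t.
\end{align*}
By induction $S_t\geq tS-(t-1)\rsf m$, and therefore
\begin{align}
\sum_{t\in[g]}S_t\geq\tbinom{g+1}2S-\tbinom g2\rsf m.
\label{eq:low}
\end{align}

\emph{Upper bound on $\sum_tS_t$.} For $t\geq0$, let $c^t_j:=H_X(W_{\leq j,j}|Y_{>j},Q^t)$. The pair $(X,Y_{>j})$ determines $W_{>j,j}$, which together with $W_{\leq j,j}$ determines $Y_j$. Moreover, $(X,Y_j)$ determines $W_{j,j}$. Thus
\begin{align}
c^t_j&=a^{t+1}_j+H_X(W_{<j,j}|Y_{\geq j},Q^t)\nonumber\\
&\geq a^{t+1}_j+\sum_{l<j}b^{t+1}_{l,j}.
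\label{eq:step}
\end{align}
The inequality uses the chain rule in decreasing order of $l$, and the fact that $(X,Y_{>l})$ determines $W_{>l,j}$.
For $t\geq1$, subadditivity gives
\begin{align}
c^t_j\leq\sum_{l<j}b^t_{l,j}+\delta.
\label{eq:later}
\end{align}
For $t=0$, let $\eta_i:=H(Y_j|W_{>i,j})$, $i\in[0:\rsf]$. This does not depend on $j$, and $\eta_0=0$, $\eta_\rsf\leq m$. The same functional dependencies give
\begin{align}
c^0_j&\leq H_X(W_{\leq j,j}|W_{>j,j})\nonumber\\
&=H_X(Y_j|W_{>j,j})+H_X(W_{<j,j}|Y_j,W_{\geq j,j})\nonumber\\
&\leq H(Y_j|W_{>j,j})+H(W_{<j,j}|Y_j,W_{\geq j,j})\nonumber\\
&=\eta_j+(j-1)\delta-\eta_{j-1}.
\label{eq:first}
\end{align}
Sum~\eqref{eq:step} over $t\in[0:g-1]$, and use~\eqref{eq:later},~\eqref{eq:first} and $b^g_{l,j}\geq0$. The terms $b^t_{l,j}$ telescope, which leaves
\begin{align*}
\sum_{t\in[g]}a^t_j\leq\eta_j-\eta_{j-1}+(j-1)\delta+(g-1)\delta.
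\end{align*}
Summing over $j$ gives $\sum_{t\in[g]}S_t\leq m+\binom\rsf2\delta+(g-1)\rsf\delta$. With~\eqref{eq:low}, this is~\eqref{eq:array}.
\end{proof}

\begin{lem}
\label{lem:gap}
In Lemma~\ref{lem:array}, if $\delta>0$ and $m\leq\rsf\delta$, then
\begin{align}
S\leq\delta\,\Gamma_\rsf(m/\delta)+\min\big(m,\tfrac2{25}\rsf\delta\big).
\label{eq:gap}
\end{align}
\end{lem}
\begin{proof}
By a change of units, let $\delta=1$. If $m\leq1$, then $S\leq\rsf m=\Gamma_\rsf(m)$. Otherwise $\frac\rsf g\leq m\leq\frac\rsf{g-1}$ for some $g\in[2:\rsf]$. On this interval, as one checks at its endpoints,
\begin{align}
\tbinom{g+1}2\Gamma_\rsf(m)=\tbinom g2(\rsf+1)m+\tbinom{\rsf+1}2.
\label{eq:segment}
\end{align}
Subtracting~\eqref{eq:segment} from~\eqref{eq:array} and using $m\geq\rsf/g$,
\begin{align*}
S-\Gamma_\rsf(m)\leq\frac{(g-2)\big(2\rsf-(g+1)m\big)}{g(g+1)}\leq\rsf\,\frac{(g-1)(g-2)}{g^2(g+1)}.
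\end{align*}
The last expression is at most $\rsf/g\leq m$. It is also at most $2\rsf/25$, because $2g^2(g+1)-25(g-1)(g-2)=(g-5)(2g^2-13g+10)\geq0$ for all integers $g\geq2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
Measure entropies in rows, so that a file has entropy $\Asf$. Let user $l$ request file $l$ for $l\in[\Nsf]$, fix the other demands arbitrarily, and let $X$ be the transmission. Lemma~\ref{lem:array} applies with $\rsf=\Nsf$, $W_{l,j}=F_{l,j}$, $Y_j=Z_j$, $\delta=1$ and $m=\Asf\Msf$. The pair $(X,W)$ determines $Z_1,\ldots,Z_\Nsf$, hence all files. Therefore
\begin{align}
\Asf\Rsf\geq H(X)\geq\Nsf\Asf-H(F_1,\ldots,F_\Nsf|X)=\Nsf\Asf-S,
\label{eq:RS}
\end{align}
and~\eqref{eq:array} gives~\eqref{eq:converse}.

\subsection{Proof of Corollary~\ref{cor:gap}}
Achievability is~\eqref{eq:GV}.
(C\ref{cor:gap}.I): For $g=2$ and $\delta=1$, the right-hand sides of~\eqref{eq:array} and~\eqref{eq:segment} are equal.
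(C\ref{cor:gap}.II): Combine~\eqref{eq:RS} and~\eqref{eq:gap}.
The statement on the hotplug model follows from~\cite[Corollary~5]{Tun}.

\subsection{Hidden tuples and tags}
Fix integers $1\leq s<n$ and $L\geq2$. Let $D:=L^{n^2}$ and $J:=((n+1)^nL)^D$, and let $\qsf$ be the power of two with
\begin{align}
2^{n+1}J\leq\qsf<2^{n+2}J.
\label{eq:field}
\end{align}
For $h\in[0:n+1]$, let
\begin{align*}
G(h):=\sum_{i=s+1}^{h-1}i=\max\Big\{0,\tbinom h2-\tbinom{s+1}2\Big\}\leq n^2.
\end{align*}
In this subsection $h\in[s+2:n+1]$, and $\kappa:=h-1-s\geq1$.

Given a set $\Uc$ of tuples $u=(u_1,\ldots,u_h)$, let $\Sc_j$ be the set of their $j$-th entries. For $l\neq j$, call $v\in\Sc_j$ and $v'\in\Sc_l$ \emph{adjacent} if $(u_j,u_l)=(v,v')$ for some $u\in\Uc$. The next lemma is a variant of the construction of~\cite{GJ}, arranged so that the graph is exactly regular.

\begin{lem}[Hidden tuples]
\label{lem:cliques}
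There is a finite set $\Uc=\Uc_h$ with $|\Uc|\geq(L^{G(h)}/e)^D$ and $|\Sc_j|\leq J^\kappa$ that has the following property. For $u\in\Uc$, $j\in[h]$ and $\Rc\subseteq[h]\setminus\{j\}$, let $n_{j,\Rc}$ be the number of $v\in\Sc_j$ such that $\{l\neq j:v\text{ is not adjacent to }u_l\}=\Rc$. Then $n_{j,\Rc}$ does not depend on $u$, and
\begin{align}
n_{j,\Rc}\leq J^{\min(\kappa,|\Rc|)}.
\label{eq:codegree}
\end{align}
In particular, $u_j$ is the only $v\in\Sc_j$ adjacent to all $u_l$, $l\neq j$.
\end{lem}
\begin{proof}
Let $\Pc$ be the set of tuples $(p_i:i\in[s+1:h-1])$, where $p_i$ is a real polynomial of degree less than $i$ with coefficients in $[0:L-1]$. Then $|\Pc|=L^{G(h)}$ divides $D$. An \emph{arrangement} is a sequence $(p^1,\ldots,p^D)$ that lists all elements of $\Pc$ equally often. By $D!\geq(D/e)^D$ and $x!\leq x^x$, there are at least $(|\Pc|/e)^D$ arrangements. Each of them defines a tuple $u$ through
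\begin{align*}
u_j:=(u_{j,i})_{i\in[s+1:h-1]},\quad u_{j,i}:=\big(p^1_i(j),\ldots,p^D_i(j)\big).
\end{align*}
Let $\Uc$ be the set of these tuples. All degrees are less than $h$, so distinct arrangements give distinct tuples. The entries of $u_{j,i}$ are nonnegative integers below $(n+1)^nL$; hence $u_{j,i}$ takes at most $J$ values, and $|\Sc_j|\leq J^\kappa$.

The permutations of $[D]$ act transitively on $\Uc$ and preserve adjacency. Hence neither $n_{j,\Rc}$ nor the real inner products $\langle u_{j,i},u_{l,i}\rangle$ depend on $u$.

Let $v=(v_i)_i\in\Sc_j$ be adjacent to $u_l$ for all $l\in\Tc:=[h]\setminus(\Rc\cup\{j\})$. By the previous paragraph, $\|v_i\|=\|u_{j,i}\|$ and $\langle v_i,u_{l,i}\rangle=\langle u_{j,i},u_{l,i}\rangle$ for $l\in\Tc$. If $i\leq|\Tc|$, Lagrange interpolation expresses $u_{j,i}$ as a linear combination of the $u_{l,i}$, $l\in\Tc$. Then $\langle v_i,u_{j,i}\rangle=\|u_{j,i}\|^2=\|v_i\|^2$, i.e., $v_i=u_{j,i}$. The number of indices $i$ with $i>|\Tc|=h-1-|\Rc|$ is $\min(\kappa,|\Rc|)$, which gives~\eqref{eq:codegree}.
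\end{proof}

A \emph{tag} for $j\in[h]$ consists of a label $v\in\Sc_j\cup\{*\}$ and of functions $\psi_l:\Sc_l\to\FF_\qsf$, $l\neq j$. For $u\in\Uc$, write $\psi(u):=(\psi_l(u_l):l\neq j)\in\FF_\qsf^{h-1}$.

\begin{lem}[Tags]
\label{lem:tags}
For every $j\in[h]$ and every linear $[h-1,s]$ MDS code over $\FF_\qsf$ with coordinates $[h]\setminus\{j\}$, there is a random tag such that, for every $u\in\Uc$:
(a) $\psi(u)$ is uniform on $\FF_\qsf^{h-1}$;
(b) whenever $\psi(u)$ is a codeword, the label is $u_j$.
\end{lem}
\begin{proof}
Let $\Hm$ be a $\kappa\times(h-1)$ parity-check matrix; any $\kappa$ of its columns are independent. For $\xi\in\FF_\qsf^{h-1}$, let $\xi_\Rc$ be $\xi$ with the coordinates outside $\Rc$ set to zero. If $\xi$ is uniform, then $\Hm\xi_\Rc$ is uniform on a subspace of dimension $\min(\kappa,|\Rc|)$. Thus the event that $\Hm\xi_\Rc\neq0$ for all $\Rc\neq\emptyset$ has probability at least $1-2^n/\qsf\geq\frac12$. From now on $\xi$ is conditioned on this event, so that
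\begin{align}
\Pr[\Hm\xi_\Rc=z]\leq2\qsf^{-\min(\kappa,|\Rc|)},\quad z\in\FF_\qsf^\kappa.
\label{eq:spread}
\end{align}

Choose each label $v\in\Sc_j$ with probability $\qsf^{-\kappa}$; these probabilities sum to at most $(J/\qsf)^\kappa<1$. In this case, draw $\xi$ and an independent uniform codeword $c$, and set
\begin{align*}
\psi_l(v'):=\begin{cases}c_l,&\text{if $v'$ is adjacent to $v$},\\ c_l+\xi_l,&\text{otherwise}.\end{cases}
\end{align*}
The probability that the label is in $\Sc_j$ and $\Hm\psi(u)=z$ is
\begin{align*}
\mu(z):=\qsf^{-\kappa}\sum_{\Rc}n_{j,\Rc}\Pr[\Hm\xi_\Rc=z],
\end{align*}
which does not depend on $u$. Only $\Rc=\emptyset$, i.e., $v=u_j$, contributes to $z=0$, so $\mu(0)=\qsf^{-\kappa}$. For $z\neq0$, only the sets $\Rc\neq\emptyset$ contribute, and~\eqref{eq:field}--\eqref{eq:spread} give
\begin{align*}
\mu(z)\leq\qsf^{-\kappa}\cdot2^n\cdot2J/\qsf\leq\qsf^{-\kappa}.
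\end{align*}

The remaining probability is $\sum_{z\neq0}(\qsf^{-\kappa}-\mu(z))$. For each $z\neq0$, with probability $\qsf^{-\kappa}-\mu(z)$, take the label $*$ and constant functions $\psi_l$ whose values form a uniform vector with syndrome $z$. Overall, $\Hm\psi(u)$ is uniform, and given its value, $\psi(u)$ is uniform on the corresponding coset of the code. This is (a). The zero syndrome occurs only with the label $u_j$, which is (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scheme}}
\emph{Converse.} Since $\gamma^2-2\nu\gamma+1=0$, we have
\begin{align}
2\gamma(\nu-x)-(1-x^2)=(x-\gamma)^2\geq0.
\label{eq:gamma}
\end{align}
Taking $x=j/\Asf$ shows that the maximum in~\eqref{eq:YMAconv} is at most $\gamma\Asf+\frac1{2(\nu-1)}$. With~\eqref{eq:sandwich}, this proves the first two inequalities of~\eqref{eq:scheme} for large $\Asf$.

For the scheme we use twice the following \emph{covering fact}. Suppose that a random subset of a finite set $\Wc$ contains each element of $\Wc_0\subseteq\Wc$ with probability at least $p$. Then, by the union bound, some $\lceil(1+\ln|\Wc|)/p\rceil$ of its realizations cover $\Wc_0$.

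\emph{Placement.} Take $n$, $s$, $L$ and $\qsf$ as above, with $n<\Asf$. Let $\Cc$ be an $[n,s]$ Reed--Solomon code over $\FF_\qsf$, let $\ell:=\qsf^{n-s}$, and let $\beta$ be a block length. The terms $o(\beta)$ below refer to $\beta\to\infty$ with all other parameters fixed.

Split the row $F_{f,k}$ into \emph{pieces} $F_{f,k,\Gc}\in\FF_\qsf^{\beta\times\ell}$, one for each $n$-subset $\Gc\subseteq[\Nsf]$ that contains $f$. Thus $\Bsf=\Asf\binom{\Nsf-1}{n-1}\beta\ell$. For user $k$ and a set $\Gc$, the pieces $(F_{f,k,\Gc}:f\in\Gc)$, in increasing order of $f$, form a \emph{table} with $\beta$ lines and $\ell$ positions per line, with entries in $\FF_\qsf^n$. A table is \emph{good} if every line contains a codeword of $\Cc$.

A uniform table is good with probability $(1-(1-1/\ell)^\ell)^\beta\geq2^{-\beta}$. By the covering fact, there is a fixed list of $2^{\beta+o(\beta)}$ tables, called \emph{masks}, such that every table becomes good when one of them is added to it. For each $\Gc$, user $k$ adds the first such mask to its table, and caches the position of the first codeword in each line. This is an RWP, with memory size
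\begin{align}
\Msf_1:=\frac{\binom\Nsf n\beta(n-s)}{\Bsf}=\frac{\Nsf(n-s)}{\Asf n\ell}\geq\frac1{n\ell}.
\label{eq:memory}
\end{align}

\emph{Delivery.} The server first sends the indices of all masks, which takes $\Asf\binom\Nsf n\beta+o(\beta)$ bits. From now on, all pieces are the masked ones. Let $\Dc$ be the set of demanded files; demands may be repeated.

Consider an $(n+1)$-subset $\Hc\subseteq[\Nsf]$ for which $\Lc:=\Hc\cap\Dc$ has size $h\geq s+2$. Its \emph{group} consists of the pieces
\begin{align*}
F_{f,k,\Hc\setminus\{d_k\}},\quad\text{for all $k$ with }d_k\in\Lc\text{ and }f\in\Lc\setminus\{d_k\}.
\end{align*}
The groups are disjoint, because $F_{f,k,\Gc}$ can only belong to the group of $\Gc\cup\{d_k\}$. The pieces of demanded files that are in no group are sent uncoded.

Fix a group and identify $\Lc$ with $[h]$. Let $\Wc$ be the set of all possible contents of one line of its pieces. An element $w\in\Wc$ assigns a vector $w_{k,t}\in\FF_\qsf^{\Lc\setminus\{d_k\}}$ to each user $k$ with $d_k\in\Lc$ and each position $t\in[\ell]$. Let $\Cc_k$ be the code $\Cc$ on the coordinates $\Hc\setminus\{d_k\}$, punctured to $\Lc\setminus\{d_k\}$; it is an $[h-1,s]$ MDS code. Call $w$ \emph{admissible} if for each such $k$ there is a $t$ with $w_{k,t}\in\Cc_k$. Since the masked tables are good, every actual line is admissible.

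For each $(k,t)$, draw an independent tag from Lemma~\ref{lem:tags}, for $j=d_k$ and the code $\Cc_k$. Let $V$ be the collection of these tags. For $u\in\Uc_h$, let $w(V,u)\in\Wc$ consist of their vectors $\psi(u)$. By Lemma~\ref{lem:tags}(a), $w(V,u)$ is uniform on $\Wc$ for every $u$. If $w$ is admissible and $w(V,u)=w$, then by Lemma~\ref{lem:tags}(b) the pair $(V,w)$ determines every $u_j$, because every $j\in\Lc$ is demanded by some user. Hence the events $\{w(V,u)=w\}$, $u\in\Uc_h$, are disjoint, and
\begin{align*}
\Pr\big[w(V,u)=w\text{ for some }u\in\Uc_h\big]=|\Uc_h|/|\Wc|.
\end{align*}

Draw $V^1,\ldots,V^\beta$ independently, one per line. By the covering fact, there is a fixed codebook of $O(\beta)(|\Wc|/|\Uc_h|)^\beta$ such sequences with the following property: for all admissible lines $w^1,\ldots,w^\beta$, some entry of the codebook and some $u^1,\ldots,u^\beta\in\Uc_h$ satisfy $w^i=w(V^i,u^i)$ for all $i\in[\beta]$. The server sends the index of this entry. Compared with sending the group uncoded, this saves $\beta\log_\qsf|\Uc_h|-o(\beta)$ symbols.

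\emph{Decoding.} Consider user $k$ and a group that contains pieces of file $j=d_k$, so that $j\in\Lc$. For line $i$, the user has cached a position $t$ with $w^i_{k,t}\in\Cc_k$. By Lemma~\ref{lem:tags}(b), the label of the tag $(k,t)$ in $V^i$ is $u^i_j$. Each symbol of file $j$ in line $i$ of the group equals $\psi_j(u^i_j)$ for the corresponding tag of $V^i$, so the user computes all of them. It then removes the masks and obtains $F_j$, for every realization of the library.

\emph{Load.} By Lemma~\ref{lem:cliques} and~\eqref{eq:field},
\begin{align*}
\log_\qsf|\Uc_h|\geq\frac{D\,(G(h)\log L-\log e)}{D\log((n+1)^nL)+n+2},
\end{align*}
which tends to $G(h)$ as $L\to\infty$. Given $\theta>0$, choose $L$, as a function of $n$, $s$, $\theta$ and $\nu$ only, such that $\log_\qsf|\Uc_h|\geq G(h)-\theta$ for all $h\in[s+2:n+1]$, $1/\log\qsf\leq\theta$, and $\ell\geq\nu+1$. The number of transmitted symbols is then at most
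\begin{align}
|\Dc|\Bsf&-\beta\sum_{\Hc}G(|\Hc\cap\Dc|)\nonumber\\
&+\theta\beta\Big(\tbinom\Nsf{n+1}+\Asf\tbinom\Nsf n\Big)+o(\beta),
\label{eq:load}
\end{align}
where the sum is over all $(n+1)$-subsets of $[\Nsf]$. Since $G(h+1)-G(h)\leq n$, adding a file to $\Dc$ increases the subtracted term by at most $\beta n\binom{\Nsf-1}n=\frac{\Nsf-n}{\Asf\ell}\Bsf\leq\Bsf$. Thus~\eqref{eq:load} is largest for $|\Dc|=\Asf$. In that case, counting the pairs of demanded files in $\Hc$ shows that the average of $G(|\Hc\cap\Dc|)$ is at least
\begin{align*}
\bar G:=\tbinom{n+1}2\frac{\Asf(\Asf-1)}{\Nsf(\Nsf-1)}-\tbinom{s+1}2.
\end{align*}
Letting $\beta\to\infty$ in~\eqref{eq:load}, and using~\eqref{eq:memory},
\begin{align}
\frac{\Asf-\Rrow(\Msf_1)}{\Asf\Msf_1}\geq\frac1{n-s}\Big[\frac{\Nsf-n}{\Asf(n+1)}(\bar G-\theta)-\theta\Big].
\label{eq:ratio}
\end{align}

\emph{Choice of the parameters.} As $\Asf\to\infty$ and then $\theta\to0$, the right-hand side of~\eqref{eq:ratio} tends to
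\begin{align}
\frac{n(n+1)-\nu^2s(s+1)}{2\nu(n+1)(n-s)}.
\label{eq:limit}
\end{align}
Let $s=\lceil\gamma n/\nu\rceil$, so that $1\leq s<n$ for large $n$. As $n\to\infty$,~\eqref{eq:limit} tends to $\frac{1-\gamma^2}{2(\nu-\gamma)}$, which equals $\gamma$ by~\eqref{eq:gamma}. Choose $n$, then $\theta$ and $L$, and finally $\Asf_0$, such that the right-hand side of~\eqref{eq:ratio} is at least $\gamma-\epsilon$ for all $\Asf\geq\Asf_0$. Let $\Msf_0:=1/(n\ell)\leq\Msf_1$, which does not depend on $\Asf$. Memory sharing with the point $(0,\Asf)$ preserves the RWP structure and gives the last inequality of~\eqref{eq:scheme} on $[0,\Msf_0]$.

\subsection{Proof of Lemma~\ref{lem:linear}}
Measure entropies in rows, and write $Z_k=\sum_f\Em_fF_{f,k}$. Running the $\Nsf!$ file relabelings of the scheme in parallel gives a linear RWP with the same memory and load. We may thus assume that $\rho_i:=H(\sum_{f\in\Tc}\Em_fF_{f,k})$ depends only on $i=|\Tc|$. By the submodularity of rank, $\rho_i$ is concave in $i$; also $\rho_0=0$ and $\rho_\Nsf\leq\Asf\Msf$.

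Let user $l$ request file $l$, $l\in[\Asf]$, with transmission $X$. Let $\Pm$ be a linear projection onto the sum of the images of the $\Em_f$, $f>\Asf$. For $l,j\in[\Asf]$, define
\begin{align*}
W_{l,j}&:=(\mathbf I-\Pm)\Em_lF_{l,j},\\
Y_j&:=(\mathbf I-\Pm)Z_j=\textstyle\sum_{l\in[\Asf]}W_{l,j},
\end{align*}
and let $U:=(\Pm Z_1,\ldots,\Pm Z_\Asf)$. The triple $(X,U,Y_l)$ determines $Z_l$, hence $F_l$. Therefore Lemma~\ref{lem:array} applies with $\rsf=\Asf$, with $(X,U)$ in place of $X$, and with
\begin{align*}
\delta=\rho_{\Nsf-\Asf+1}-\rho_{\Nsf-\Asf},\quad m=\rho_\Nsf-\rho_{\Nsf-\Asf}.
\end{align*}
Given $F_{\leq\Asf}$, the vectors $\Pm Z_j$ are independent and uniform on the image of $\Pm$, so $U$ is independent of $F_{\leq\Asf}$. It follows that
\begin{align*}
\Asf\Rsf\geq I(X;F_{\leq\Asf}|U)=\Asf^2-H(F_{\leq\Asf}|X,U)=\Asf^2-S.
\end{align*}
If $\delta=0$, then $S=0$ and $\Rsf\geq\Asf$. Otherwise, concavity gives $x:=m/(\Asf\delta)\in(0,1]$ and $\rho_{\Nsf-\Asf}\geq(\Nsf-\Asf)\delta$, so that
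\begin{align}
\Msf\geq\delta\,(x+\Nsf/\Asf-1).
\label{eq:Mlin}
\end{align}
By~\eqref{eq:gap} and~\eqref{eq:curve}, $\Asf-\Rsf\leq\delta\big(\frac{(\Asf+1)x}{1+x}+x\big)$. Dividing by~\eqref{eq:Mlin},
\begin{align*}
\frac{\Asf-\Rsf}{\Msf}\leq\frac{\Asf+1}{\nu+x+(\nu-1)/x}+1.
\end{align*}
The minimum of the denominator on $(0,1]$ is $1/\lambda$, which proves~\eqref{eq:linear}.

Finally,~\eqref{eq:array} with $g=2$ gives $\Asf-\Rsf\leq\frac13(\Asf+1)\delta(x+\frac12)$. If $\Nsf/\Asf-1\geq\frac12$, the ratio of this bound to~\eqref{eq:Mlin} is largest at $x=1$, where it equals $\frac{\Asf(\Asf+1)}{2\Nsf}$. This matches~\eqref{eq:YMA}, which is attained by a linear RWP.

\subsection{Proof of Corollary~\ref{cor:nonlinear}}
We have $1/\gamma=\nu+\sqrt{\nu^2-1}$. This is less than $2\nu$, and for $\nu\leq2$ it is also less than $\nu+2\sqrt{\nu-1}$. Hence there is an $\epsilon>0$ with $\gamma-3\epsilon\geq\max(\lambda,\frac1{2\nu})$. Let $\Msf_0$ be given by Theorem~\ref{thm:scheme}. For $\Msf\leq\Msf_0$ and large $\Asf$, by~\eqref{eq:YMA},~\eqref{eq:scheme} and~\eqref{eq:linear}, both $\RYMA(\Msf)$ and $\Rlin(\Msf)$ exceed $\Rrow(\Msf)$ by at least $\epsilon\Asf\Msf$.

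For $\Msf\in(\Msf_0,\nu)$, memory sharing between $\Msf_0$ and the YMA point at $\Nsf/\Asf\geq\nu$ gives
\begin{align*}
\RYMA(\Msf)-\Rrow(\Msf)\geq\epsilon\Asf\Msf_0\,\frac{\nu-\Msf}{\nu-\Msf_0}.
\end{align*}
This completes (C\ref{cor:nonlinear}.I). For $\nu\geq3/2$ we have $\Rlin=\RYMA$ by Lemma~\ref{lem:linear}, which completes (C\ref{cor:nonlinear}.II).

\end{document}
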